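# Optimal Mistake Bounds for Learning with Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strongly convex regularization learns a $d\times d$ matrix of unit trace norm, from instances of unit spectral norm separated with margin $\gamma$, with $O(\gamma^{-2}\ln d)$ mistakes. We determine how far this guarantee can be improved. As $\gamma\to0$ and $d\gamma\to\infty$, the optimal number of mistakes is
$$(2+o(1))\,\gamma^{-2}\ln(d\gamma),$$
whereas for diagonal matrices it is $(2+o(1))\gamma^{-2}\ln(d\gamma^2)$ when $d\gamma^2\to\infty$.

The lower bound comes from an adaptive adversary that rotates the eigenvectors of the target. When $d=\gamma^{-\alpha}$ with $1<\alpha<2$, it exceeds by a factor of order $\ln d$ anything that diagonal instances or shattered sets can give. In this range, online classification with the trace norm is therefore harder than both its batch and its vector counterparts. The upper bound uses a regularizer that is allowed to lose its strong convexity in a few directions.

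## 1 Introduction

When the parameters of a linear classifier form a matrix, prior knowledge is often expressed as a bound on a matrix norm. Kakade, Shalev-Shwartz and Tewari (2009) gave a general account of what it costs to learn under such a bound. From one inequality for strongly convex functions they derive both regret and generalization bounds, with the same rates in the two models. For $k\times d$ matrices, the entrywise $\ell_1$ norm costs a factor $\ln(kd)$, the group norm costs $\ln d$, and the trace norm costs $\ln m$, where $m=\min\{k,d\}$. Updating only on errors, as they do in their group Perceptron, turns each regret bound into a mistake bound. For the trace norm and margin $\gamma$, this bound is $O(\gamma^{-2}\ln m)$.

Over long horizons these regret bounds have the right order, since each problem contains prediction with expert advice. Mistake bounds are more delicate, because the adversary must keep every example correctly classified. The usual lower bounds use diagonal matrices, or a fixed set of instances that can be labeled in every way. If $m=\gamma^{-3/2}$, for example, neither device can force more than $O(\gamma^{-2})$ mistakes. This suggests that the logarithm might be removable in that range.

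We show that it is not, and we find the part of it that is. The reason is a count of dimensions. An adversary that has labeled $n$ instances must respect $n$ linear constraints. A vector spread over $r$ coordinates can move in $r$ directions, but a matrix spread over $r$ eigenvectors can move in about $r^2$. The adversary can therefore keep concentrating the target from rank $m$ down to rank about $\sqrt n$, which is roughly $1/\gamma$. Each unit of entropy that it spends buys $2/\gamma^2$ mistakes. Conversely, a block of rank well below $1/\gamma$ has so few parameters that the learner can afford to guess it.

### 1.1 Our Contributions

- We prove that every deterministic learner for the trace norm ball can be forced to make $(2-o(1))\gamma^{-2}\ln(m\gamma)$ mistakes. Randomized learners make at least half as many in expectation.

- We give a learner that matches this bound in order for all shapes of matrices. It also matches the constant for square matrices, and for all shapes when $m\ge\gamma^{-\alpha}$ with $\alpha>1$ fixed. The same proofs give the sharp constant for the entrywise $\ell_1$ norm and the order for the group norm.

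- We separate online from batch classification, and matrices from vectors, by a factor of order $\ln m$. We also show that mirror descent cannot remove its logarithm by using a different unitarily invariant regularizer.

- We determine the sequential fat-shattering dimension of quantum states to first order.

Our upper bounds concern the number of mistakes only. We do not claim that the learners are computationally efficient.

### 1.2 Related work

**Matrix Learning:** Mistake bounds that are logarithmic in the dimension go back to Littlestone (1988). Matrix versions appear in Tsuda et al. (2005), Warmuth (2007) and Kakade et al. (2009). For density matrices, Aaronson et al. (2018) prove a bound of $O(\gamma^{-2}\ln m)$ and relate it to the serial encodings of Nayak (1999). The shattered sets of Aaronson (2007) match its order when $m$ is at least a large power of $1/\gamma$. Later work treats pure states (Meyer et al., 2025) and structured measurements (Bansal and Liu, 2026). To our knowledge, neither the order for $1/\gamma\ll m\le1/\gamma^2$ nor the constant for $m$ polynomial in $1/\gamma$ was known.

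**Matrix Discrepancy:** A signing of small spectral norm shows that a set of matrices is not shattered. Hopkins et al. (2022) and Dadush et al. (2022) found signings of $n$ contractions of size $m$ with norm $O(\sqrt{n\ln(2+m^2/n)})$. Bansal, Jiang and Meka (2023) removed the logarithm for $m\le n/\log^3n$. Akbas and Sra (2026) have announced a proof of the matrix Spencer conjecture, which we do not need. Our lower bound shows that the ratio $m^2/n$, although not the right parameter for discrepancy, is the right one for online learning.

Several of our tools come from this literature. Corollary 4 is essentially the relative entropy net of Dadush et al., and Theorem 7 is an online form of their idea of starting mirror descent from every point of a net. Moving orthogonally to earlier constraints and to the gradient of a potential follows Beck and Fiala (1981) and Levy et al. (2017). Bansal, Jiang and Meka also set aside a small space of bad directions. The main new results here are Theorems 6 and 8.

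### 1.3 Organization

Section 2 sets up the model and the tools. Section 3 constructs the adversary. Section 4 constructs the learners and collects the bounds in Theorem 9. Sections 5 to 7 apply them to batch learning, mirror descent and quantum states. Appendix A states the matrix facts (A1)–(A5) that we cite, and Appendix B contains the longer proofs.

## 2 Preliminaries and Techniques

### 2.1 Notation

We write $\langle W,X\rangle=\operatorname{Tr}(W^\top X)$. The Schatten norms are $\|\cdot\|_{S(p)}$, the spectral norm is $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The norm $\|\cdot\|_{r,p}$ is the $\ell_p$ norm of the vector of $\ell_r$ norms of the columns. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $0<\gamma\le1/2$.

Fix a symmetric set $\mathcal X$ of instances, and let $\|\Delta\|_{\mathcal X}=\sup_{X\in\mathcal X}\langle X,\Delta\rangle$. On round $t$ the learner sees $X_t\in\mathcal X$, makes a prediction, and receives $y_t\in\{\pm1\}$. A matrix $W$ is *consistent* with the examples if $y_t\langle W,X_t\rangle\ge\gamma$ for all $t$.

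For a class $\mathcal C$, let $M(\mathcal C)$ be the least worst-case number of mistakes of a deterministic learner, over sequences consistent with some member of $\mathcal C$. We also consider learners that predict $p_t\in[-1,1]$. We write $V(\mathcal C)\le v$ if one of them has $\sum_t(p_t-y_t)^2\le v$ on all such sequences. Predicting the sign of $p_t$ shows that $M\le V$.

Let $\mathcal W_{1,1}$, $\mathcal W_{2,1}$ and $\mathcal W_{S(1)}$ be the unit balls in $\mathbb R^{k\times d}$ of the corresponding norms. In each case $\mathcal X$ is the unit ball of the dual norm. We put $m=\min\{k,d\}$.

To treat vectors and matrices together, let $\mathbb A_1^N$ be the space of diagonal $N\times N$ matrices and $\mathbb A_2^N$ the space of symmetric ones. The dimension of $\mathbb A_a^N$ lies between $N^a/2$ and $N^a$. The class of density matrices is
$$\mathcal D_a^N=\{\rho\in\mathbb A_a^N:\ \rho\succeq0,\ \operatorname{Tr}\rho=1\}.$$
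Unless stated otherwise, its instances are the $X\in\mathbb A_a^N$ with $\|X\|\le1$.

### 2.2 Mistake Bounds from Strong Convexity

A function $h$ is *$\beta$-strongly convex* on a convex set if, for all $U,W$ in the set and $\alpha\in(0,1)$,
$$h(\alpha U+(1-\alpha)W)\le\alpha h(U)+(1-\alpha)h(W)-\tfrac\beta2\alpha(1-\alpha)\|U-W\|_{\mathcal X}^2.$$
The *range* of $h$ on the set is its maximum minus its minimum. The next lemma is a square loss version of the usual mistake bound. As in Li and Long (2002), progress is measured by the least value of the regularizer among consistent hypotheses.

**Lemma 1** (Strong convexity) *Let $\mathcal C$ be compact and convex. If $h$ is continuous and $\beta$-strongly convex on $\mathcal C$, with range at most $\kappa$, then $V(\mathcal C)\le2\kappa/(\beta\gamma^2)$.*

**Proof.** Let $u$ be the minimum of $h$ over the members consistent with the past. Let $u_\pm$ be the minimum over those that are also consistent with $(X_t,\pm1)$. If one label is impossible, predict the other, at no loss.

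Otherwise put $G_\pm=2(u_\pm-u)/(\beta\gamma^2)\ge0$. The two minimizers are at distance at least $2\gamma$, and their convex combinations are consistent with the past. Hence
$$\alpha G_++(1-\alpha)G_-\ge4\alpha(1-\alpha)\qquad\text{for all }\alpha\in(0,1).$$
Dividing by $\alpha(1-\alpha)$ and taking the infimum gives $\sqrt{G_+}+\sqrt{G_-}\ge2$. The prediction $p_t=\max\{-1,1-\sqrt{G_+}\}$ therefore satisfies $(p_t-y_t)^2\le G_{y_t}$. These bounds telescope. ∎

We use the square loss because it lets us combine learners without losing a constant factor.

**Lemma 2** (Unions) *If $V(\mathcal C_j)\le v$ for $j=1,\dots,J$, then $V(\bigcup_j\mathcal C_j)\le v+8\ln J$.*

**Proof.** The function $p\mapsto e^{-(p-y)^2/8}$ is concave on $[-1,1]$. So the exponentially weighted average of the $J$ learners has regret at most $8\ln J$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3). ∎

### 2.3 Counting Dimensions

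The exponent $a$ enters through two facts. The first serves the learner. Let $\mathcal T_a^N=\{Z\in\mathbb A_a^N:Z\succeq0,\ \operatorname{Tr}Z\le1\}$.

**Lemma 3** (Covering) *For real $r\ge N$ and $u>0$, the set $\mathcal T_a^N$ is covered by at most $\exp(Cr^a\ln(2+u)/u)$ spectral norm balls of radius $u/r$ with centers in $\mathcal T_a^N$.*

**Proof.** For $a=2$, apply (A5) with radius $u/(2r)$ and move the centers into $\mathcal T_2^N$. For $a=1$, round each entry down to a multiple of $u/r$. With $j=\lfloor r/u\rfloor$, there are at most $\binom{N+j}{j}\le(e+eu)^{r/u}$ outcomes. ∎

**Corollary 4** *There is a family of at most $\exp(C/\gamma^2)$ positive definite matrices $\omega\in\mathbb A_a^N$, each of trace at most $(2+N^a\gamma^2)^3$, such that every $\rho\in\mathcal T_a^N$ satisfies $\rho\preceq\omega$ for one of them.*

**Proof.** Take $r=N$ and $u=(2+N^a\gamma^2)^2$ in Lemma 3, and add $(u/N)I$ to each center. ∎

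The second fact serves the adversary. Its proof is the rank argument of Barvinok (1995) and Pataki (1998).

**Lemma 5** (Extreme points) *Consider block diagonal matrices whose $j$th block lies in $\mathbb A_a^{N_j}$. Any $\ell$ homogeneous linear equations have a solution $X$ of this form, with $\|X\|\le1$, in which every block has at most $(2\ell)^{1/a}$ eigenvalues different from $\pm1$.*

**Proof.** The solutions with $\|X\|\le1$ form a nonempty compact convex set. Let $X$ be an extreme point, and suppose that some block has $r$ eigenvalues in $(-1,1)$. The admissible matrices $Z$ supported on the span of the corresponding eigenvectors form a space of dimension at least $r^a/2$. If $r^a/2>\ell$, some nonzero $Z$ solves the equations. Then $X\pm\delta Z$ lie in the set for small $\delta$, a contradiction. ∎

## 3 An Adaptive Adversary

The adversary maintains a density matrix consistent with all the examples so far. It perturbs this matrix in a direction that the earlier instances do not detect. Algorithm 1 has parameters $s,\eta\in(0,1)$.

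> **Algorithm 1** (Adversary)
>
> Set $\rho_0=I/N$. For $t=1,\dots,n$, writing $\rho=\rho_{t-1}$:
>
> 1. For $j\ge0$, let $E_j$ be the span of the eigenvectors of $\rho$ with eigenvalues in $(e^{-s(j+1)},e^{-sj}]$.
> 2. Use Lemma 5 to choose $X_t\in\mathbb A_a^N$, block diagonal with respect to the spaces $E_j$, such that $\Delta_t=\rho^{1/2}X_t\rho^{1/2}$ is orthogonal to $I$, $\rho^s$, and $X_1,\dots,X_{t-1}$.
> 3. Present $X_t$, and give it either label $y_t$.
> 4. Set $\rho_t=\rho+\eta y_t\Delta_t$.

**Theorem 6** (Lower bound) *Let $R=\ln(N\gamma^{2/a})\ge2$. There are parameters $s,\eta$ and an integer $n\geq 0$ with*
$$\frac{\gamma^2}2\,n\ \ge\ (1-\gamma)R-C\sqrt{R\ln R}$$
*such that, for every choice of the labels, $\rho_n$ belongs to $\mathcal D_a^N$ and is consistent with all $n$ examples. In particular $M(\mathcal D_a^N)\ge n$, and every randomized learner can be forced to make $n/2$ mistakes in expectation.*

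**Proof.** We may assume that $R$ exceeds a large constant, since otherwise $n=0$ suffices. Put
$$s=\sqrt{\frac{\ln R}{R}}\le\frac1{16},\qquad \eta=\frac{\gamma}{1-4s}\le\frac23,\qquad r=8R\gamma^{-2/a},\qquad\theta=\frac{s^2}{r},$$
$$R'=\ln(N\theta)-\frac{\ln(1/s)}s,\qquad n=\left\lfloor\frac{2(1-\eta)R'}{(1+s)\eta^2}\right\rfloor .$$
Since $\ln(N\theta)=R-\ln(8R/s^2)$, we have $R-C\sqrt{R\ln R}\le R'\le R$. So $n$ has the stated size, and $n\le2R/\gamma^2$.

We have $\rho_t=\rho^{1/2}(I+\eta y_tX_t)\rho^{1/2}$ and $\operatorname{Tr}\Delta_t=0$. By induction, every $\rho_t$ is a positive definite member of $\mathcal D_a^N$.

*The spectrum stays spread out.* For $|x|\le\eta$, Taylor's theorem gives
$$(1+x)^{1+s}\le1+(1+s)x+\frac{s(1+s)\eta^2}{2(1-\eta)}.$$
Also $\operatorname{Tr}(\rho^{1+s}X_t)=\langle\Delta_t,\rho^s\rangle=0$. By the Lieb–Thirring inequality (A2),
$$\operatorname{Tr}\rho_t^{1+s}\le\operatorname{Tr}\big[\rho^{1+s}(I+\eta y_tX_t)^{1+s}\big]\le\Big(1+\frac{s(1+s)\eta^2}{2(1-\eta)}\Big)\operatorname{Tr}\rho^{1+s}.$$
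Hence $\operatorname{Tr}\rho_t^{1+s}\le N^{-s}e^{sR'}=s\theta^s$ for all $t\le n$. It follows that the eigenvalues of $\rho_t$ larger than $\theta$ sum to at most $s$.

*Each step creates a margin.* Step 2 imposes $t+1\le2n$ equations. So each block of $X_t$ has at most $(4n)^{1/a}\le r$ eigenvalues different from $\pm1$, and block $j$ has squared Frobenius norm at least $\dim E_j-r$.

Let $J=\{j:e^{-s(j+1)}<\theta\}$. The blocks in $J$ contain all the eigenvalues $\lambda_i$ of $\rho$ that are at most $\theta$. In an eigenbasis of $\rho$,
$$\begin{aligned}
\langle X_t,\Delta_t\rangle=\sum_{i,l}\sqrt{\lambda_i\lambda_l}\,(X_t)_{il}^2
&\ge\sum_{j\in J}e^{-s(j+1)}(\dim E_j-r)\\
&\ge e^{-s}(1-s)-\frac{r\theta}{1-e^{-s}}\ \ge\ 1-4s .
\end{aligned}$$
Since $\langle X_t,\rho\rangle=\operatorname{Tr}\Delta_t=0$, we obtain $y_t\langle X_t,\rho_t\rangle=\eta\langle X_t,\Delta_t\rangle\ge\gamma$.

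*The margins persist.* Every later perturbation is orthogonal to $X_t$, so $y_t\langle X_t,\rho_n\rangle\ge\gamma$.

Against a deterministic learner, choose each label opposite to the prediction. Against a randomized learner, choose independent uniform labels. ∎

## 4 A Matching Learner

### 4.1 Preconditioned Regularizers

To reach the right order, it is enough to run the Schatten regularizers of Kakade et al. with many preconditioners in parallel.

**Theorem 7** (Preconditioning) *For all $k$ and $d$,*
$$M(\mathcal W_{S(1)})\le C\gamma^{-2}\ln(2+m\gamma),\qquad M(\mathcal W_{2,1})\le C\gamma^{-2}\ln(2+d\gamma^2).$$

**Proof.** Consider targets with $N$ rows such that $\rho=(WW^\top)^{1/2}\in\mathcal T_a^N$, and instances of spectral norm at most one. Let $T=(2+N^a\gamma^2)^3$, $p=2+2\ln T$ and $q=p/(p-1)$. For each $\omega$ in Corollary 4, define $\|W\|_\omega=\|\omega^{-1/p}W\|_{S(q)}$.

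By Hölder's inequality, $\|\Delta\|_{S(1)}\le T^{1/p}\|\Delta\|_\omega\le\sqrt e\,\|\Delta\|_\omega$. So by (A4), the function $\frac12\|\cdot\|_\omega^2$ is $(q-1)/e$-strongly convex. By Lemma 1, the unit ball of $\|\cdot\|_\omega$ has $V\le e(p-1)/\gamma^2$.

These balls cover the targets. Indeed, write $W=\rho U$ with $\|U\|\le1$ and choose $\omega\succeq\rho$. By (A1), $\|\omega^{-1/p}\rho^{1/p}\|\le1$, so $\|W\|_\omega\le\|\rho^{1/q}\|_{S(q)}\le1$. Lemma 2 now gives $V\le C\gamma^{-2}\ln(2+N^a\gamma^2)$.

For the trace norm, transpose if necessary and take $a=2$, $N=m$. For the group norm, map each matrix to the $d\times kd$ matrix whose $j$th row holds the $j$th column in its own block of $k$ positions. This preserves inner products, turns column norms into singular values, and makes $\rho$ diagonal. So we may take $a=1$, $N=d$. ∎

### 4.2 Strong Convexity Outside a Small Block

For the sharp constant we flatten the entropy on large eigenvalues. This lowers its range from about $\ln N$ to about $\ln(N\gamma^{2/a})$. The flattened function keeps almost all of its strong convexity, except on the block spanned by the top eigenvectors. The learner guesses this block from a net. Because the eigenvectors rotate, it must guess again from time to time, and we charge each guess to an increase in the regularizer.

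**Theorem 8** (Upper bound) *Let $1\le b\le N$, and restrict the instances to*
$$\mathcal X=\{X\in\mathbb A_a^N:\ \|X\|\le1,\ \|X\|_F^2\le b\}.$$
*Suppose that $R=\ln(b\gamma^{2/a})\ge1$. Put $A=R$ if $b=N$, and $A=\ln b$ otherwise. Then*
$$\frac{\gamma^2}2\,V(\mathcal D_a^N)\le R+C\sqrt A .$$

The proof is in Appendix B.1. For $b=N$ the Frobenius constraint is vacuous. For $b<N$ the bound does not depend on $N$.

### 4.3 Putting It All Together

**Theorem 9** (Optimal mistake bounds) *Let $R$ be $\ln(m\gamma)$, $\ln(kd\gamma^2)$ or $\ln(d\gamma^2)$, according as $\mathcal W$ is $\mathcal W_{S(1)}$, $\mathcal W_{1,1}$ or $\mathcal W_{2,1}$. If $R\ge2$, then*
$$(1-\gamma)R-C\sqrt{R\ln R}\ \le\ \frac{\gamma^2}2\,M(\mathcal W)\ \le\ CR .$$
*The right-hand side can be replaced by $R+C\sqrt R$ for $\mathcal W_{1,1}$, and for $\mathcal W_{S(1)}$ when $k=d$. For $\mathcal W_{S(1)}$ of any shape, it can be replaced by $R+C\sqrt{\ln m}$.*

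**Proof.** The three problems contain $\mathcal D_2^m$, $\mathcal D_1^{kd}$ and $\mathcal D_1^d$ respectively, the last by restricting to one row. So the displayed bounds follow from Theorems 6 and 7.

For the refinements, map the trace norm problem into $\mathcal D_2^{k+d}$ by
$$X\mapsto\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad
W\mapsto\frac12\begin{pmatrix}(WW^\top)^{1/2}&W\\W^\top&(W^\top W)^{1/2}\end{pmatrix}+\frac{1-\|W\|_{S(1)}}{k+d}\,I .$$
Inner products are preserved, and Theorem 8 applies with $b=2m$. This equals $N$ when $k=d$.

For $\mathcal W_{1,1}$, view matrices as vectors. Map $x$ to $\operatorname{Diag}(x,-x)$, and map $w$ to $\operatorname{Diag}(w_+,w_-)$ plus the multiple of $I$ that makes the trace one. Then apply Theorem 8 with $a=1$ and $b=N=2kd$. ∎

| class | $\mathcal W_{1,1}$ | $\mathcal W_{2,1}$ | $\mathcal W_{S(1)}$ |
|---|---|---|---|
| from Kakade et al. | $O(\ln(kd))$ | $O(\ln d)$ | $O(\ln m)$ |
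| optimal | $(2+o(1))\ln(kd\gamma^2)$ | $\Theta(\ln(d\gamma^2))$ | $(2+o(1))\ln(m\gamma)$ |

*Table 1: Mistake bounds in units of $\gamma^{-2}$, as $\gamma\to0$ and $R\to\infty$. In the last column the constant is proved when $k=d$ or $R/\sqrt{\ln m}\to\infty$. The order holds for every shape.*

For the group norm, the logarithm disappears once $d\le\gamma^{-2}$. For the trace norm it persists until $m$ falls to about $\gamma^{-1}$.

## 5 Online versus Batch Learning

Let $S$ be the largest number of instances on which every labeling is consistent with some member of $\mathcal W_{S(1)}$. This quantity controls separable batch learning: from $n$ i.i.d. examples, the one-inclusion predictor has expected error at most $S/(n+1)$ (Haussler et al., 1994; Alon et al., 2021).

We use Theorem 1.3 of Bansal, Jiang and Meka (2023). It states that if $A_1,\dots,A_n$ are symmetric, with $\|A_i\|\le1$ and $\|A_i\|_F^2\le n/\log^3n$, then some signs satisfy $\|\sum_iy_iA_i\|\le C_0\sqrt n$, where $C_0$ is absolute.

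**Corollary 10** (Separation) *Fix $\alpha\in(1,2)$, let $m=\lceil\gamma^{-\alpha}\rceil$, and let $\gamma\to0$. Then*
$$M(\mathcal W_{S(1)})=\Big(2-\frac2\alpha+o(1)\Big)\frac{\ln m}{\gamma^2}.$$
*In contrast, $S=O(\gamma^{-2})$, and $O(\gamma^{-2})$ mistakes suffice on diagonal instances.*

**Proof.** The first claim follows from Theorem 9. The last is the group norm bound of Theorem 7 for $1\times m$ matrices.

To bound $S$, take any $n=\lfloor C_0^2/\gamma^2\rfloor+1$ instances. For small $\gamma$, their symmetric images from the proof of Theorem 9 have squared Frobenius norm at most $2m\le n/\log^3n$. So some signs satisfy $\|\sum_iy_iX_i\|\le C_0\sqrt n<\gamma n$. A consistent $W$ would give $\gamma n\le\langle W,\sum_iy_iX_i\rangle<\gamma n$. ∎

Thus an analysis that gives the same margin complexity in the two models cannot be tight in both.

## 6 Mirror Descent

The conservative form of the algorithm of Kakade et al. predicts $+1$ if $\langle\nabla F(\Theta),X_t\rangle\ge0$, and $-1$ otherwise. Here $\Theta$ is the sum of $y_tX_t$ over past mistakes, and $F$ is the conjugate of the regularizer, with the step size absorbed. The following result shows that their logarithm belongs to the algorithm and not only to its analysis.

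**Theorem 11** (Invariant regularizers) *Let $F$ be convex and differentiable and depend only on singular values. If $m\ge3$ and $\gamma\le1/100$, the algorithm makes at least $c\gamma^{-2}\ln m$ mistakes on some sequence consistent with a rank one member of $\mathcal W_{S(1)}$.*

The proof is in Appendix B.2. When $m$ is of order $1/\gamma$, Theorem 7 therefore improves on every such algorithm by a factor of order $\ln m$.

## 7 Quantum States

Following Aaronson et al. (2018), consider a complete binary tree whose internal nodes carry a Hermitian matrix $0\preceq E\preceq I$ of size $D$ and a threshold $z$. The tree is $\varepsilon$-shattered if each path has a state $\rho$ with $\operatorname{Tr}(E\rho)\le z-\varepsilon$ at its left turns and $\operatorname{Tr}(E\rho)\ge z+\varepsilon$ at its right turns. They show that the largest depth $\operatorname{sfat}_\varepsilon(D)$ of such a tree is $O(\varepsilon^{-2}\ln D)$.

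**Corollary 12** *As $\varepsilon\to0$ and $D\varepsilon\to\infty$,*
$$\operatorname{sfat}_\varepsilon(D)=(1+o(1))\,\frac{\ln(D\varepsilon)}{2\varepsilon^2}.$$

**Proof.** Put $X=2E-I$ and $\gamma=2\varepsilon$. Algorithm 1, run over all label sequences, builds a shattered tree of the required depth with all thresholds equal to $1/2$.

Conversely, represent complex matrices by real ones of size $2D$, dividing states by two. Theorem 8 remains valid when each instance comes with a threshold. Its proof uses only that consistent sets are closed and convex, and that matrices consistent with opposite labels are at distance at least $2\gamma$. Since a shattered tree of depth $n$ forces $n$ mistakes, the upper bound follows. ∎

## Appendix A. Facts from Matrix Analysis

**(A1)** (Löwner–Heinz; Bhatia, 1997, Chapter V) If $0\preceq A\preceq B$, then $A^s\preceq B^s$ for $0<s\le1$. If also $A\succ0$, then $\ln A\preceq\ln B$.

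**(A2)** (Lieb–Thirring; see Araki, 1990) For $A,B\succeq0$ and $q\ge1$, we have $\operatorname{Tr}(A^{1/2}BA^{1/2})^q\le\operatorname{Tr}(A^qB^q)$.

**(A3)** (Daleckii–Krein; Bhatia, 1997, Chapter V) Let $\rho$ be symmetric with eigenvalues $\lambda_i$, and let $\phi$ be smooth on an open interval containing them. In an eigenbasis of $\rho$, the second derivative of $\operatorname{Tr}\phi(\rho)$ in a symmetric direction $\Delta$ is
$$\sum_{i,j}\frac{\phi'(\lambda_i)-\phi'(\lambda_j)}{\lambda_i-\lambda_j}\,\Delta_{ij}^2 .$$
At equal arguments the quotient is read as a derivative.

**(A4)** (Ball et al., 1994) For $1<q\le2$, the function $\frac12\|\cdot\|_{S(q)}^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_{S(q)}$.

**(A5)** (Hinrichs et al., 2017, Theorem 1.1) For every $s>0$, the unit trace norm ball of $\mathbb R^{N\times N}$ is covered by at most $\exp(CN/s)$ spectral norm balls of radius $s$.

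## Appendix B. Technical Proofs

### B.1 Proof of Theorem 8

Write $\mathcal D=\mathcal D_a^N$ and note that $1\le R\le A$. Set
$$\epsilon=A^{-1/2},\qquad K=e^{2/\epsilon},\qquad\tau=\frac{\epsilon^2}K,\qquad\kappa=\frac{\epsilon\tau^2}4,\qquad\delta=\epsilon\sqrt\kappa,$$
$$r=\Big(\frac{\epsilon\kappa\delta}{\gamma^2}\Big)^{1/a},\qquad\zeta=\frac\epsilon b,\qquad\Lambda=\frac K{\epsilon\tau r}.$$
The guessed block will have rank at most $r$, and each guess will last while the regularizer increases by $\kappa$. We have $\tau\le\epsilon/7$ and
$$e^{-C/\epsilon}\gamma^{-2/a}\le r\le\gamma^{-2/a}\le b.\tag{1}$$

For $\rho\in\mathcal D$, let $\lambda_i$ be its eigenvalues and $e_i$ an orthonormal eigenbasis. Put $\mu_i=\lambda_i+\zeta$ and $\bar\rho=\rho+\zeta I$. The shift plays a role similar to that in the hyperbolic entropy of Ghai et al. (2020). Matrix entries refer to the basis $e_i$. We use the elementary inequality
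$$\frac{\ln u-\ln v}{u-v}\ge\frac2{u+v}\qquad(u,v>0).\tag{2}$$

**Step 1: an auxiliary entropy.** For $\nu\succ0$ let
$$g(\rho)=\operatorname{Tr}\big[\bar\rho(\ln\bar\rho-\ln\nu)-\bar\rho+\nu\big].$$
This is a Bregman divergence, so $g\ge0$. By (A3), (2) and Cauchy–Schwarz, every $X\in\mathcal X$ satisfies
$$\langle X,\Delta\rangle^2\le\operatorname{Tr}(\bar\rho X^2)\,\nabla^2g(\rho)[\Delta,\Delta]\le(1+\epsilon)\,\nabla^2g(\rho)[\Delta,\Delta].$$
Thus $g$ is $(1+\epsilon)^{-1}$-strongly convex on $\mathcal D$. For $\nu=\zeta I$,
$$g(\rho)=\sum_i\big[(\lambda_i+\zeta)\ln(1+\lambda_i/\zeta)-\lambda_i\big]\le\ln(1+b/\epsilon).\tag{3}$$
If $r<1$, then (1) gives $\ln b\le R+C/\epsilon$, and the theorem follows from (3) and Lemma 1. Assume from now on that $r\ge1$.

It suffices to prove the bound for compact convex classes $\mathcal C_0\subseteq\mathcal D$ on which $g\le CA$ for some $\nu$. Indeed, if $b<N$, then (3) lets us take $\mathcal C_0=\mathcal D$.

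If $b=N$, cover $\mathcal D$ by the sets $\{\rho\in\mathcal D:\rho\preceq\omega\}$ from Corollary 4. By Lemma 2, combining their learners costs only $C/\gamma^2$. On such a set take
$$\nu=\frac{\omega+\zeta I}T,\qquad T=\operatorname{Tr}(\omega+\zeta I)\le e^{CR}.$$
By (A1), $\ln\bar\rho-\ln\nu\preceq(\ln T)I$. Since $\operatorname{Tr}\bar\rho=1+\epsilon$, we get $g\le2\ln T\le CA$.

**Step 2: the regularizer.** Define
$$h(\rho)=\operatorname{Tr}\phi(\rho)+\epsilon g(\rho),\qquad\phi(\lambda)=\int_0^\lambda\ln\frac{x+\zeta}{x+\zeta+\Lambda}\,dx .$$
Since $\phi$ is convex, $h$ is $(\epsilon/2)$-strongly convex. On $\mathcal D$ we have $-\ln(1+\Lambda/\zeta)\le\operatorname{Tr}\phi(\rho)\le0$. By (1), the range of $h$ on $\mathcal C_0$ is therefore at most
$$R+C/\epsilon+C\epsilon A\le R+C\sqrt A.\tag{4}$$

By (A3), $\nabla^2h(\rho)[\Delta,\Delta]=\sum_{i,j}\chi(\mu_i,\mu_j)\Delta_{ij}^2$, where
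$$\chi(u,v)=\frac{\psi(u)-\psi(v)}{u-v},\qquad\psi(u)=(1+\epsilon)\ln u-\ln(u+\Lambda).$$
We have $u\psi'(u)\ge\epsilon$ for all $u>0$, and $u\psi'(u)\ge1$ for $u\le\epsilon\Lambda$. We claim that for $u\ge v>0$,
$$\frac1{\chi(u,v)}\le\frac{u+v}2+\frac{Kv}\epsilon\,\mathbf 1\Big[v>\frac1{\tau r}\Big].\tag{5}$$
There are three cases.

- If $u\le\epsilon\Lambda$, then $\chi\ge2/(u+v)$ by (2).
- If $u\ge Kv$, then $\chi\ge\epsilon\ln K/(u-v)\ge2/(u+v)$.
- Otherwise $v>u/K>1/(\tau r)$, and $1/\chi\le u/\epsilon\le Kv/\epsilon$.

**Step 3: strong convexity outside a block.** Fix $\sigma\in\mathcal D$. Let $P$ be its spectral projection for eigenvalues larger than $1/r$, and let $P^\perp=I-P$. Then $\operatorname{rank}P\le r$. Let $\rho\in\mathcal D$ satisfy $\|\rho-\sigma\|_{\mathcal X}\le\tau$. For $X\in\mathcal X$ put $Y=X-PXP$. We show that
$$\sum_{i,j}\frac{Y_{ij}^2}{\chi(\mu_i,\mu_j)}\le1+26\epsilon.\tag{6}$$

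In an eigenbasis of $\sigma$, the matrix $Y$ is $X$ with some entries set to zero. Hence $\operatorname{Tr}(\sigma Y^2)\le1$ and $\|Y\|_F^2\le b$. Also $\|Y\|\le2$, so $Y^2/4\in\mathcal X$. The first term of (5) therefore contributes
$$\operatorname{Tr}(\bar\rho Y^2)\le1+4\tau+\zeta b\le1+2\epsilon .$$

For the second term, let $B=\{i:\mu_i>1/(\tau r)\}$ and $Q=\sum_{i\in B}e_ie_i^\top$. By (1), $\zeta\le1/(2\tau r)$. Thus $\mu_i\le2\lambda_i$ for $i\in B$, and $|B|\le2\tau r\le b$. It follows that $(QP^\perp+P^\perp Q)/2\in\mathcal X$. Since $\|P^\perp\sigma\|\le1/r$,
$$\sum_{i\in B}\lambda_i\|P^\perp e_i\|_2^2=\operatorname{Tr}(\rho QP^\perp)\le\tau+\operatorname{Tr}(P^\perp\sigma Q)\le\tau+\frac{|B|}r\le3\tau .$$
Now write $Y=P^\perp X+PXP^\perp$. Row $i$ of the first summand and column $i$ of the second both have length at most $\|P^\perp e_i\|_2$. Therefore
$$\sum_{i,j\in B}\min\{\mu_i,\mu_j\}\,Y_{ij}^2\le4\sum_{i,j\in B}\big[\lambda_i(P^\perp X)_{ij}^2+\lambda_j(PXP^\perp)_{ij}^2\big]\le24\tau .$$
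The second term of (5) thus contributes at most $24K\tau/\epsilon=24\epsilon$. This proves (6).

We also have $|\langle PXP,\Delta\rangle|\le\sqrt r\,\|P\Delta P\|_F$. Combining this with (6) by Cauchy–Schwarz gives
$$\langle X,\Delta\rangle^2\le(1+27\epsilon)\Big(\nabla^2h(\rho)[\Delta,\Delta]+\frac r\epsilon\|P\Delta P\|_F^2\Big).$$
Hence, for every fixed $Z$, the function
$$h_Z(\rho)=h(\rho)+\frac r{2\epsilon}\|P\rho P-Z\|_F^2$$
is $(1+27\epsilon)^{-1}$-strongly convex on the convex set $\{\rho\in\mathcal D:\|\rho-\sigma\|_{\mathcal X}\le\tau\}$.

**Step 4: learning one layer.** Let $\mathcal C\subseteq\mathcal C_0$ be nonempty, compact and convex. Let $\sigma$ minimize $h$ on $\mathcal C$, and define the layer
$$\mathcal L=\{\rho\in\mathcal C:h(\rho)\le h(\sigma)+\kappa\}.$$
By $(\epsilon/2)$-strong convexity, every $\rho\in\mathcal L$ has $\frac\epsilon4\|\rho-\sigma\|_{\mathcal X}^2\le\kappa$. That is, $\|\rho-\sigma\|_{\mathcal X}\le\tau$, so Step 3 applies throughout $\mathcal L$.

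Apply Lemma 3 on the image of $P$ with $u=\delta$. It covers $\mathcal L$ by at most $\exp(Cr^a/\delta)=\exp(C\epsilon\kappa/\gamma^2)$ compact convex cells
$$\{\rho\in\mathcal L:\|P\rho P-Z\|\le\delta/r\},\qquad Z=PZP .$$
If $P=0$, one cell suffices. On each cell $\|P\rho P-Z\|_F^2\le\delta^2/r$, so $h_Z$ has range at most $\kappa+\delta^2/(2\epsilon)\le(1+\epsilon)\kappa$. Lemmas 1 and 2 give
$$V(\mathcal L)\le(1+C\epsilon)\,\frac{2\kappa}{\gamma^2}.\tag{7}$$

**Step 5: the learner.** The learner works in epochs. At the start of an epoch, let $\mathcal C$ be the set of members of $\mathcal C_0$ consistent with the past. Run the learner of (7) for the layer $\mathcal L$ of $\mathcal C$. End the epoch as soon as no member of $\mathcal L$ remains consistent.

The bound (7) applies to the epoch without its last round, and that round costs at most $4$. Since $r\ge1$, we have $\epsilon\kappa/\gamma^2\ge1$. So the whole epoch satisfies (7) with a larger constant.

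Each completed epoch raises the minimum of $h$ over the consistent set by more than $\kappa$. By (4), there are at most $1+(R+C\sqrt A)/\kappa$ epochs. Hence
$$\frac{\gamma^2}2\,V(\mathcal C_0)\le(1+C\epsilon)\big(R+C\sqrt A+\kappa\big)\le R+C\sqrt A,$$
where the last step uses $\epsilon R\le\sqrt A$. ∎

### B.2 Proof of Theorem 11

We use diagonal matrices, identified with vectors indexed by $0,\dots,m-1$. The target is the standard basis vector $e_0$. Let $\theta$ be the state of the algorithm, and let $w$ be the gradient of $\theta\mapsto F(\operatorname{Diag}\theta)$. This function is convex and invariant under permutations and sign changes. Hence $\theta_i\ge\theta_j$ implies $w_i\ge w_j$, and $\theta_i\ge0$ implies $w_i\ge0$.

Call $x\in[-1,1]^m$ a *legal move* if $x_0=\gamma$ and $\langle w,x\rangle\le0$. The example $(-x,-1)$ is then consistent with the target, causes a mistake, and adds $x$ to $\theta$. In particular $\theta_0\ge0$ at all times.

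Put $L=1/(50\gamma)\ge2$ and $\ell=\lfloor\log_2(m-1)\rfloor$. We keep a group of coordinates, not containing $0$, with a common value $\theta_0+H$, where $H\ge0$. Initially the group has $2^\ell$ members and $H=0$. Each of $\ell$ phases will halve the group and raise $H$ by at least $3L/16$.

In a phase, split the group into two halves, and keep the values equal within each half. Write these values as $\theta_0+z_1$ and $\theta_0+z_2$, relabeling after each move so that $z_1\ge z_2$. Let $w_{(1)},w_{(2)}$ be the corresponding entries of $w$. Define the symmetric convex function
$$\Phi(z)=\frac{z_1+z_2}2+\frac{(z_1-z_2)^2}{4L}.$$
The phase lasts while $z_1-z_2<L$, and we maintain $\Phi\ge H$. During the phase $z_1\ge\Phi\ge0$, so $w_{(1)}\ge w_0\ge0$.

There is a vector $\xi\in[-\frac12,\frac12]^2$ with
$$|\xi_1-\xi_2|=\tfrac12,\qquad w_{(1)}\xi_1+w_{(2)}\xi_2\le0,\qquad\langle\nabla\Phi(z),\xi\rangle\ge0 .$$
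If $w_{(2)}<0$, take $\xi=(0,\frac12)$. Otherwise choose $\alpha\in[0,1]$ with $\alpha w_{(1)}=(1-\alpha)w_{(2)}$, and take one of $\pm\frac12(\alpha,\alpha-1)$.

Play the move that equals $\gamma$ on coordinate $0$, equals $\xi_1-\gamma$ on the first half and $\xi_2$ on the second, and is zero elsewhere. It is legal because $w_{(1)}\ge w_0\ge0$. It changes $z$ by $\xi-(2\gamma,\gamma)$. Adding $\xi$ raises $\Phi$ by at least $1/(16L)>3\gamma$. At $z+\xi$ the partial derivatives of $\Phi$ sum to one, and the first is at most $2$. By convexity, subtracting $(2\gamma,\gamma)$ then lowers $\Phi$ by at most $3\gamma$. So $\Phi\ge H$ is maintained.

If the phase never ends, the algorithm makes infinitely many mistakes. Otherwise it ends with $L\le z_1-z_2\le L+1\le3L/2$, and then $z_1\ge\Phi+3L/16$. We keep the first half as the new group.

After $\ell$ phases, some coordinate $i$ has $\theta_i-\theta_0\ge3L\ell/16$. The move $\gamma(e_0-e_i)$ is legal as long as $\theta_i\ge\theta_0$, and it lowers this difference by $2\gamma$. It can therefore be played at least $3L\ell/(32\gamma)\ge c\gamma^{-2}\ln m$ times. ∎
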